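# Equilibria of Arbitrary Games on Random Networks Can Be Found Locally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence guarantees for Q-Learning in general network games need an exploration rate proportional to the degree $d$. In random games, learning is observed to turn chaotic when exploration is small compared with $\sqrt d$, the size of the reward fluctuations. We show that neither scale limits agents who can communicate with their neighbours.

We consider sparse random networks whose edges, or groups of $p$ agents, play games drawn from an arbitrary distribution. For every $t$ and all large enough $d$, a rule using $t$ rounds of local messages attains average regret $O(t^{-1/4}\sqrt d)$, however many agents there are. The same accuracy is attained for Quantal Response Equilibria at every exploration rate, and for fixed points of any continuous response function. No monotonicity, potential, uniqueness or stability is assumed. The main tool is a Brouwer theorem for martingales, which lets each agent steer a diffusion onto the graph of its own response.

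**Keywords:** Multi-Agent Learning, Network Games, Quantal Response Equilibrium, Local Algorithms

## 1 Introduction

Positive results on learning in large general-sum games usually make the equilibrium unique and attracting. Hussain, Leonte, Belardinelli and Piliouras [1] showed that the exploration needed for this is governed by the interaction network, and need not grow with the number of agents. On a random network of average degree $d$, their conditions and those of the sequel [2] ask for an exploration rate $T$ of order at least $d$. The resulting regret bound is $O(T\ln n)$ for $n$ actions, which is as large as the payoffs.

A second obstacle lies below this one. On a random network, an agent's rewards fluctuate by about $\sqrt d$. Regret $o(\sqrt d)$ requires agents to respond sharply to these fluctuations, and their responses create new fluctuations of the same size. Mean-field analyses of random games find persistently volatile learning in this regime [3, 4, 5, 6]. For worst-case payoffs, even approximate equilibria are PPAD-hard to compute [7]. This raises the following question.

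*In a typical game with many players, can agents still reach equilibrium when exploration is too small to make it stable?*

**Model and Contribution.** We give a positive answer for agents who exchange messages with their neighbours. The network is an Erdős–Rényi graph or hypergraph of large constant degree. The games on it are drawn from any distribution with bounded payoffs. This covers a single bimatrix game with random roles, as in [2]. It also covers random payoffs with any means and correlations, and multi-player interactions that are not polymatrix.

Theorem 3.1 gives a local rule that approximately solves the equilibrium equations of any continuous response function. Theorem 3.3 gives average regret $\varepsilon\sqrt d$ in $O(\varepsilon^{-4})$ rounds. The number of rounds depends on neither the number of agents, the degree, nor the exploration rate.

**Related Work.** Equilibria of random games have been studied for two players [8], and through the existence of pure equilibria on random graphs [9]. Ortiz and Kearns [10] proposed message passing for graphical games with cycles. Fixed points of chaotic random neural networks have been counted by statistical-physics methods and located numerically [11]. We know of no published polynomial-time algorithm, even a centralised one, with regret $o(\sqrt d)$ for general games on sparse random networks.

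Building a solution from small orthogonal increments is an idea of Subag [12] and Montanari [13]. It was carried to sparse graphs of large degree in [14] and to hypergraphs in [15], and our Lemma A.1 follows that method. Huang, Sellke and Sun [16] describe the reach of such algorithms in perceptron models by a stochastic control problem. In optimisation these algorithms can meet real barriers. For example, local algorithms miss the maximum cut of the random hypergraphs studied here when $p\ge4$ is even [17]. We show that equilibrium problems have no such barrier at scale $\sqrt d$, for a topological reason.

Our controlled diffusion is the Soner–Touzi representation of mean curvature flow [18]. Lemma B.2 is related in spirit to White's work on topology under that flow [19]. Our variance equations resemble those of generalised approximate message passing [20].

## 2 Preliminaries

### 2.1 Game Model

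There are $N$ agents with $n\ge 2$ actions each. We write $\Delta\subset\mathbb R^n$ for the simplex of mixed strategies and $|\cdot|$ for the Euclidean norm.

Fix $p\ge2$. A *group game* $\gamma$ is a normal-form game with $p$ seats, $n$ actions per seat and payoffs in $[-1,1]$. Let $a_i(\gamma;\cdot)\in\mathbb R^n$ be the vector of expected payoffs to the actions of seat $i$. It is multilinear in the strategies of the other seats.

**Definition 2.1 (Random Network Game).** Let $\mu$ be any probability distribution on group games. Each set of $p$ agents forms a *group* independently with probability $d/\binom{N-1}{p-1}$. Each group independently draws a game from $\mu$ and seats its members uniformly at random. Under a joint strategy $\mathbf x\in\Delta^N$, the *reward* $r_k\in\mathbb R^n$ of agent $k$ is the sum of its payoff vectors over its groups. Its payoff is $\langle x_k,r_k\rangle$.

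For $p=2$ this is a network polymatrix game on an Erdős–Rényi graph. Since seating is random, we may assume that $\mu$ is invariant under relabelling the seats. We put $\bar a(m)=\mathbb E\,a_1(\gamma;m,\dots,m)$.

A *response* is a continuous map $\phi:\mathbb R^n\to\Delta$. By Brouwer's theorem, the equations $x_k=\phi(r_k)$ have a solution. For the logit response $\phi_T(r)_i\propto e^{r_i/T}$, the solutions are the Quantal Response Equilibria (QRE) with exploration rate $T$ [21].

**Definition 2.2 (Residual and Regret).** For agent $k$, let
$$
\operatorname{err}_k=\inf_{z\in\mathbb R^n}\Big\{|x_k-\phi(z)|+\frac{|r_k-z|}{\sqrt d}\Big\},
\qquad
\operatorname{reg}_k=\max_i r_{ki}-\langle x_k,r_k\rangle .
$$

The residual is the distance to the graph of $\phi$, with rewards measured in units of their fluctuations. The sum $\sum_k\operatorname{reg}_k$ is the exploitability used in [1].

### 2.2 Learning Model

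Each agent holds independent random seeds and sees the games of its own groups. In one round, it exchanges messages with the other members of those groups. A *local rule with $t$ rounds* then outputs a strategy $x_k$. All agents use the same rule. It may depend on $\mu$, $d$ and $\phi$, but not on $N$ or on the realised network.

In the rules we construct, messages are real vectors of bounded dimension. The expected total number of arithmetic operations and function evaluations is linear in $N$.

## 3 Guaranteed Equilibration in Random Network Games

Our main result places no condition on the games or on the response. Its proof is in Appendix B.

**Theorem 3.1.** *There is a constant $\kappa=\kappa(n,p)$ with the following property. For every $\mu$ and $t\ge1$ there is $d_0$ such that, for every $d\ge d_0$ and every response $\phi$, some local rule with $t$ rounds satisfies*
$$
\frac1N\sum_k \operatorname{err}_k\le \kappa\,t^{-1/4}
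$$
*with probability tending to one as $N\to\infty$.*

**Remark.** Neither $\kappa$ nor $d_0$ depends on $\phi$. The response can be arbitrarily steep, and need not be monotone or a gradient. In particular the theorem applies to the QRE at every $T>0$.

Since $\phi_T$ is $1/T$-Lipschitz, we have $|x_k-\phi_T(r_k)|\le\max(1,\sqrt d/T)\operatorname{err}_k$. This gives the following.

**Corollary 3.2.** *Let $\tau,\varepsilon\in(0,1]$. For all large $d$ and every $T\ge\tau\sqrt d$, a local rule with $O((\tau\varepsilon)^{-4})$ rounds achieves $\frac1N\sum_k|x_k-\phi_T(r_k)|\le\varepsilon$ with probability tending to one.*

**Remark.** The corollary lowers the required exploration from order $d$ to an arbitrarily small multiple of $\sqrt d$. The conclusion differs in kind from that of [1]. Our agents communicate, and they stop at an approximate equilibrium that need not attract Q-Learning.

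### 3.1 Approximate Nash Equilibria

The mean reward can be of order $d$, so a small residual does not by itself imply regret $o(\sqrt d)$. Our rules also control the mean strategy exactly, which closes this gap. The proof is in Appendix C.

**Theorem 3.3.** *There is a constant $\kappa=\kappa(n,p)$ such that, for every $\mu$, every $t\ge1$ and all sufficiently large $d$, some local rule with $t$ rounds satisfies*
$$
\frac1N\sum_k\operatorname{reg}_k\le\kappa\,t^{-1/4}\sqrt d
$$
*with probability tending to one as $N\to\infty$.*

**Remark.** To see why $\sqrt d$ is the scale to beat, let every agent play a symmetric equilibrium $m$ of the averaged game. Let $I$ be the set of maximising coordinates of $\bar a(m)$. Let $G$ be centred Gaussian with covariance $\mathbb E\,a_1a_1^\top$, evaluated at $(m,\dots,m)$. By the central limit theorem, the mean regret is $(\mathbb E\max_{i\in I}G_i+o(1))\sqrt d$. The coefficient is positive unless the $G_i$, $i\in I$, coincide. Theorem 3.3 drives this coefficient to zero for every $\mu$.

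### 3.2 Designing the Rule

Each agent keeps a forecast $(x,z)\in\mathbb R^{2n}$ of its final strategy and its final normalised reward. The forecast moves as a martingale and must end on the graph of the response. It is driven by two kinds of message. Forward messages report changes in the neighbours' forecast strategies. Backward messages ask the neighbours for small adjustments, which together move the sender's reward.

The graph of a response has dimension $n$, so the forecast should be able to diffuse in $n$ of its $2n$ directions and still land on it. Lemma B.2 proves this for any prescribed sequence of metrics. Proposition B.3 chooses metrics that agree with the variances of the messages the agents generate. Proposition B.4 shows that the neighbours then deliver nearly all the adjustments requested. That step rests on a trace identity, which expresses that there are as many equations as unknowns.

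## 4 Conclusion

On random networks of large degree, approximate equilibria of arbitrary games can be found in a number of rounds independent of the number of agents. The accuracy is finer than the reward fluctuations, and no minimum exploration is needed.

Our guarantees are averages over agents. The rule comes from a fixed point argument in a space that does not depend on $N$, and we bound neither $d_0$ nor the cost of designing the rule. The main question left open is whether the regret can be driven to zero at a fixed degree.

## A Preliminaries

We write $\|v\|=(\mathbb E|v|^2)^{1/2}$ for random vectors and $\preceq$ for the semidefinite order. The letter $c$ denotes constants depending only on $n$ and $p$.

We use the Kakutani–Fan–Glicksberg theorem [22]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

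### A.1 The Large-Degree Limit

Let $\mathcal T_d$ be the random tree with root $o$ in which each agent heads a Poisson($d$) number of groups. Each group has $p-1$ new agents and a game drawn from $\mu$.

Fix $d$ and let $N\to\infty$. The bounded-radius neighbourhoods of two given agents converge in total variation to those of the roots of two independent copies of $\mathcal T_d$. Also $\operatorname{err}_k\le\sqrt2$ and $\operatorname{reg}_k\le2\deg k$. By Chebyshev's inequality, the averages in Theorems 3.1 and 3.3 converge in probability to $\mathbb E\operatorname{err}_o$ and $\mathbb E\operatorname{reg}_o$. It therefore suffices to bound these expectations on $\mathcal T_d$.

We now build a probability space describing one agent as $d\to\infty$. For a probability space $\Omega$, consider functions of a game $\gamma\sim\mu$ and of independent samples from $\Omega$ placed in seats $2,\dots,p$. Let $\mathcal K(\Omega)$ be the Hilbert space of square-integrable functions of this kind that are invariant under relabelling these seats.

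Let $\Omega_0$ carry a sequence of independent standard Gaussians, the *seeds*. Put $\mathcal K_{-1}=\{0\}$ and $\mathcal K_j=\mathcal K(\Omega_j)$. Obtain $\Omega_{j+1}$ from $\Omega_j$ by adjoining an independent isonormal Gaussian process on $\mathcal K_j\ominus\mathcal K_{j-1}$. In the limit we get a space $\Omega$ and a linear isometry
$$W:\mathcal K(\Omega)\to L^2(\Omega).$$
Its values are jointly Gaussian, centred, and independent of the seeds. A variable has *level $j$* if it is defined on $\Omega_j$, so $W$ maps $\mathcal K_j$ to level $j+1$. We apply $W$ and its adjoint $W^*$ to vectors coordinatewise.

Place independent copies $x^{(1)},\dots,x^{(p)}$ of a $\Delta$-valued variable $x$ in the seats. Put $a(x)=a_1(\gamma;x^{(2)},\dots,x^{(p)})$. Let $A^{il}(x)$ be the matrix of the linear map $x^{(l)}\mapsto a_i$. It depends only on $\gamma$ and on the seats other than $i,l$. For $F\in\mathcal K(\Omega)^n$, let $F^{[2]}$ be $F$ evaluated after exchanging seats 1 and 2. Define
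$$
\mathcal R_x(F)=(p-1)\,\mathbb E\big[A^{12}(x)F^{[2]}\,\big|\,\text{sample in seat }1\big],
\qquad
\rho(x)=Wa(x)+\mathcal R_x(W^*x).
\tag{1}
$$
We will see that $\rho(x)$ is the limiting centred reward. Its second term is the neighbours' reaction to the agent. Since $A^{12}(x)$ is independent of seat 1, the Cauchy–Schwarz inequality gives
$$
\|\mathcal R_x(F)\|\le c\|F\|,\qquad \|\rho(x)-\rho(x')\|\le c\|x-x'\|.
\tag{2}
$$

A *history of level 0* is a finite vector $\omega$ of seeds. A *history of level $j$* is a finite vector $h=(\omega,WE)$ in which each coordinate of $E$ is a bounded function of $\gamma$ and of the copies of a lower-level history contained in $h$. We require these functions to be pointwise invariant under relabelling seats $2,\dots,p$, and Lipschitz in the histories uniformly in $\gamma$. A variable is *simple* if it equals $f(h)$ for a history $h$ and a smooth $f$ that is bounded with bounded derivatives.

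Simple variables of level $j$ are dense in $L^2(\Omega_j)$. Indeed, suppose this holds for $j$. Symmetrised sums of products then give a dense set of allowed $E$ in $\mathcal K_j$. The seeds and the corresponding $WE$ generate the $\sigma$-field of $\Omega_{j+1}$, which gives the claim for $j+1$. Composing with a mollified projection onto $\Delta$ shows that $\Delta$-valued variables have $\Delta$-valued simple approximations.

A history of level $t$ defines $t$ rounds of messages, computed level by level. For a group $e\ni k$, viewed with $k$ in seat 1, set
$$
E^{e\to k}=E\big(\gamma_e;(h^{l\to e})_{l\in e\setminus k}\big),\qquad
h^{k\to e}=\Big(\omega_k,\ \frac1{\sqrt d}\Big(\sum_{e'\ni k,\,e'\ne e}E^{e'\to k}-d\bar E\Big)\Big).
$$
Here $\bar E$ is the mean of a message sent to the root of $\mathcal T_d$. Define $h^k$ in the same way, summing over all groups of $k$.

**Lemma A.1.** *Let $f(h)$ be simple, with $f$ taking values in $\Delta$. Let $M_d\to M$ be column-stochastic matrices, where $d\to\infty$ along a sequence. On $\mathcal T_d$, let agent $k$ output $x_k=M_df(h^k)$. Put $m_d=\mathbb Ex_o$ and $\tilde r_o=(r_o-d\,\bar a(m_d))/\sqrt d$. Then $(x_o,\tilde r_o)$ has bounded second moments and converges in law to $(x,\rho(x))$, where $x=Mf(h)$.*

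*Proof.* The history $h^o$ and the upward histories $h^{l\to e}$ have a common law $\pi_d$. The marks $(\gamma_e,(h^{l\to e})_{l\ne o})$ of the root's groups form a Poisson process of intensity $d\,\mu\otimes\pi_d^{\otimes(p-1)}$, independent of $\omega_o$.

Put $x^{l\to e}=M_df(h^{l\to e})$, which has mean $m_d$. Apply the central limit theorem for bounded compensated Poisson sums, inductively over levels. It gives
$$
\Big(h^o,\ \frac1{\sqrt d}\Big(\sum_{e\ni o}a_1\big(\gamma_e;(x^{l\to e})_l\big)-d\,\bar a(m_d)\Big)\Big)\Longrightarrow\big(h,\,Wa(x)\big),
\tag{3}
$$
with bounded second moments.

For a neighbour $l\in e$ we have $h^l-h^{l\to e}=(0,E^{e\to l})/\sqrt d$. By Taylor's theorem, $\tilde r_o$ equals the second component on the left of (3) plus
$$
\frac1d\sum_{e\ni o}\ \sum_{l\in e\setminus o}A^{ol}\,M_d\,\nabla f(h^{l\to e})\,E^{e\to l}+O\big(d^{-3/2}\deg o\big).
\tag{4}
$$
Here $A^{ol}$ is evaluated at the strategies $x^{\cdot\to e}$, and $\nabla f$ is the Jacobian in the non-seed coordinates. Expression (4) is $O(\deg o/d)$, so its second moment is bounded.

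The message $E^{e\to l}$ depends on the root through $h^{o\to e}$. Replacing this by $h^o$ costs another $O(d^{-3/2}\deg o)$. Now substitute a fixed vector $y$ for $h^o$. The sum in (4) then has variance $O(1/d)$. Since neither $A^{12}$ nor $E^{[2]}$ involves seat 2, its mean converges to
$$
(p-1)\,\mathbb E\big[A^{12}(x)\,M\,\mathbb E[\nabla f(h)]\,E^{[2]}\big],\qquad\text{with }h^{(1)}\text{ set to }y.
$$
The sum is $O(\deg o/d)$-Lipschitz in $y$. So it converges in probability uniformly on compact sets, and we may substitute the tight variable $h^o$. Finally, Gaussian integration by parts gives $W^*x=M\,\mathbb E[\nabla f(h)]\,E$. The limit of (4) is therefore $\mathcal R_x(W^*x)$. ∎

### A.2 Delaying Gaussian Signals

**Lemma A.2.** *Let $\xi_1,\dots,\xi_t\in\mathbb R^n$ be independent centred Gaussians with covariances $D_j\preceq bI$. Using independent Gaussian seeds, one can construct $(\eta_j)$ with the same joint law as $(\xi_j)$, such that $\|\sum_j\eta_j-\sum_j\xi_j\|\le2\sqrt{nb}$ and*
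$$
\eta_j=\sum_{1\le i<j}\Theta_{ji}\xi_i+(\text{a linear function of seeds}),\qquad
\Theta_{ji}=\frac{D_j}b\Big(I-\frac{D_{j-1}}b\Big)\cdots\Big(I-\frac{D_{i+1}}b\Big).
$$

*Proof.* Take seeds $q_0\sim N(0,bI)$ and $\zeta_j\sim N(0,D_j-D_j^2/b)$. Set
$$\eta_j=D_jq_{j-1}/b+\zeta_j,\qquad q_j=q_{j-1}-\eta_j+\xi_j.$$
If $q_{j-1}\sim N(0,bI)$, then $\eta_j$ and $q_{j-1}-\eta_j$ are uncorrelated, with covariances $D_j$ and $bI-D_j$. By induction, $\eta_1,\dots,\eta_j,q_j$ are independent and $q_j\sim N(0,bI)$. The two sums differ by $q_0-q_t$. Unrolling the recursion gives $\Theta_{ji}$. ∎

## B Proof of Theorem 3.1

### B.1 A Brouwer Theorem for Martingales

A *plan* is a joint law of variables $x_0\in\Delta$ and $g_j,Y_j\in\mathbb R^{2n}$, $1\le j\le t$, satisfying two conditions.

- **(P1)** Each of $g_j$ and $2Y_j-g_j$ is standard Gaussian and independent of the past $(x_0,(g_i,Y_i)_{i<j})$.
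- **(P2)** $\mathbb E\,Y_j(g_j-Y_j)^\top=0$ and $\mathbb E|Y_j|^2=n$.

By (P1), the $Y_j$ are martingale differences with uniformly Gaussian tails. So second moments depend continuously on the plan in the weak topology. Both conditions are linear in the law and closed. Hence the set $\mathcal L$ of plans is convex and weakly compact.

**Lemma B.1.** *Let $b(w)\in\mathbb R^{2n}$ and the symmetric $2n\times2n$ matrix $H(w)$ be locally Lipschitz in $w\in\mathbb R^n$. Let $\lambda(w)$ be the $n$-th smallest eigenvalue of $H(w)$, and let $\delta>0$. There is a locally Lipschitz field of unit vectors $v(w)$ with*
$$\langle b,v\rangle\ge-\delta,\qquad v^\top Hv\ge\lambda-\delta.$$

*Proof.* Let $Q(w)$ be the positive part of $H-(\lambda-\delta)I$. It is locally Lipschitz and has at least $n+1$ eigenvalues that are at least $\delta$.

Call a vector $u$ with $|u|\le\delta$ *bad* if $Q(w)(b(w)+u)=0$ for some $w$. Cover a unit cube in $\mathbb R^n$ by $O(\ell^{-n})$ cubes of side $\ell$. If such a $w$ lies in the small cube with centre $w_0$, then $|Q(w_0)(b(w_0)+u)|=O(\ell)$. This confines $u$ to a set of volume $O(\ell^{n+1})$. Letting $\ell\to0$ and taking a countable union over unit cubes, we see that the bad vectors form a null set.

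Choose $u$ with $|u|\le\delta$ that is not bad, and put $v=Q(b+u)/|Q(b+u)|$. Then $\langle b+u,v\rangle\ge0$, which gives the first inequality. The second holds because $v$ lies in the range of $Q$. ∎

**Lemma B.2.** *Let $\psi:\mathbb R^n\to\Delta$ be continuous. Let $\Lambda_0$ be any $n\times n$ matrix and $L_1,\dots,L_t$ any $2n\times2n$ matrices. There is a plan under which*
$$
(x,z)=(x_0,\Lambda_0x_0)+\sum_jL_jY_j
$$
*satisfies $x=\psi(z)$ almost surely.*

*Proof.* **Step 1: a control problem.** Split each of the $t$ stages into $1/\delta$ steps, giving $m=t/\delta$ steps in all. At step $i$, write $L$ for the matrix of the current stage. Let $J_m$ be the distance to the graph $\{(\psi(z),z)\}$, and put
$$
J_{i-1}(y)=\min_\Pi\ \mathbb E\,J_i\big(y+\sqrt\delta\,L\Pi\zeta\big).
$$
Here $\zeta$ is standard Gaussian in $\mathbb R^{2n}$ and $\Pi$ ranges over orthogonal projections of rank $n$. Every $J_i$ is 1-Lipschitz.

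Fix $\eta>0$. Convolve every $J_i$ with one smooth probability density supported in the ball of radius $\eta$, and call the result $u_i$. Then $|u_i-J_i|\le\eta$, and the derivatives of $u_i$ of orders one to three are bounded uniformly in $i$ and $\delta$. Implied constants below may depend on $\eta$ and the $L_j$.

For each fixed $\Pi$, the inequality $J_{i-1}\le\mathbb EJ_i(\cdot+\sqrt\delta L\Pi\zeta)$ holds everywhere, so it survives convolution. By Taylor's theorem,
$$
u_{i-1}(y)\le u_i(y)+\tfrac\delta2\operatorname{tr}(\Pi H)+O(\delta^{3/2}),\qquad H=L^\top\nabla^2u_i(y)L .
$$
Let $\Pi$ project onto the $n$ lowest eigenvectors of $H$, and let $\lambda$ be the $n$-th smallest eigenvalue. Then
$$
u_{i-1}(y)\le u_i(y)+\tfrac{n\delta}2\lambda+O(\delta^{3/2}).
\tag{5}
$$

**Step 2: deforming the plane of starting points.** Put $\sigma_0(w)=(w,\Lambda_0w)$ for $w\in\mathbb R^n$. Given a locally Lipschitz $\sigma_{i-1}$, apply Lemma B.1 to $b=L^\top\nabla u_i$ and $H$, both evaluated at $\sigma_{i-1}(w)$. Set $\sigma_i=\sigma_{i-1}+\sqrt{n\delta}\,Lv$. Taylor's theorem and (5) give, uniformly in $w$,
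$$
u_i(\sigma_i(w))\ \ge\ u_i(\sigma_{i-1}(w))+\tfrac{n\delta}2\lambda-O(\delta^{3/2})\ \ge\ u_{i-1}(\sigma_{i-1}(w))-O(\delta^{3/2}).
$$

The final surface has the form $\sigma_m(w)=(w+e(w),z(w))$, with $e,z$ continuous and $e$ bounded. The bounded continuous map $w\mapsto\psi(z(w))-e(w)$ has a fixed point $w$ by Brouwer's theorem. There $J_m(\sigma_m(w))=0$. Summing over the steps,
$$J_0(w,\Lambda_0w)\le2\eta+O(t\sqrt\delta)\le3\eta$$
for small $\delta$.

**Step 3: the plan.** Start from $(w,\Lambda_0w)$ and use Borel choices $\Pi_i$ of the minimising projections, with independent noises $\zeta_i$. The endpoint has expected distance at most $3\eta$ from the graph. Summing over the steps of stage $j$, put
$$g_j=\sqrt\delta\sum_i\zeta_i,\qquad Y_j=\sqrt\delta\sum_i\Pi_i\zeta_i.$$
The matrices $2\Pi_i-I$ are orthogonal and predictable, which gives (P1). The identities $\Pi_i(I-\Pi_i)=0$ and $\operatorname{tr}\Pi_i=n$ give (P2).

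Since $w$ is the mean of the final $x$, it lies within $3\eta$ of $\Delta$. Take $x_0$ to be the nearest point of $\Delta$. We obtain a plan whose expected distance from the graph is at most $(6+3\|\Lambda_0\|_{\rm op})\eta$. Let $\eta\to0$ and use the compactness of $\mathcal L$. ∎

### B.2 Balanced Plans

Put $s=t^{-1/2}$. A *parameter* $\vartheta$ consists of symmetric $n\times n$ matrices $B_j\succeq s^{-1}I$ and $V_j\succeq s^3I$ for $1\le j\le t$, and arbitrary $n\times n$ matrices $\Lambda_0,\dots,\Lambda_t$.

Given a parameter and a plan, split $g_j=(g_j',g_j'')$ and $Y_j=(Y_j',Y_j'')$ into halves. Define
$$
X_0=x_0,\qquad X_j=B_j^{-1/2}Y_j',\qquad G_j=V_j^{1/2}g_j'',\qquad U_j=V_j^{-1/2}(Y_j''-g_j''),
$$
$$
x_j=\sum_{i=0}^jX_i,\qquad x=x_t,\qquad z=\sum_{j=0}^t\Lambda_jX_j+\sum_{j=1}^t(G_j+V_jU_j).
\tag{6}
$$
Until the end of Section B.3, subscripts on $x$ denote stages. Since $G_j+V_jU_j=V_j^{1/2}Y_j''$, the pair $(x,z)$ has the form in Lemma B.2.

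Let $C_j=\mathbb EX_jX_j^\top$ and $K_j=\mathbb EU_jU_j^\top$ for $j\ge1$. By (P2), the matrix $P_j=\mathbb EY_jY_j^\top=\mathbb EY_jg_j^\top$ has trace $n$, and $I-P_j$ is the covariance of $Y_j-g_j$. In particular $0\preceq P_j\preceq I$. Reading off blocks gives
$$
C_jB_jC_j\preceq C_j\preceq sI,\qquad K_j\preceq s^{-3}I,\qquad \mathbb EX_j(g_j')^\top=C_jB_j^{1/2},
\tag{7}
$$
$$
\operatorname{tr}(B_jC_j)=\operatorname{tr}(V_jK_j).
\tag{8}
$$
Together with the martingale property, (P2) also gives
$$
\mathbb E\,x_iU_j^\top=0\ \text{ for all }i,j,\qquad \mathbb E\,U_iU_j^\top=0\ \text{ for }i\ne j.
\tag{9}
$$

Call the parameter and plan *feasible* if $x\in\Delta$ almost surely. Then every $x_j$ lies in $\Delta$, being a conditional mean of $x$. For a feasible pair, place independent copies of the plan in the seats. Define the forward and backward messages
$$
F_0=a(x_0),\qquad F_j=a(x_j)-a(x_{j-1}),\qquad \tilde F_j=\sum_{l=2}^pA^{l1}(x_{j-1})^\top U_j^{(l)} .
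$$

These vectors are mutually orthogonal, coordinate by coordinate. For the $F_j$ this is the martingale property. In every other cross term, some seat contributes a factor that vanishes by (9). Write $D_j=\mathbb EF_jF_j^\top$. The same argument shows that
$$
\tilde D_j:=\mathbb E\tilde F_j\tilde F_j^\top=(p-1)\,\mathbb E\,A^{21}(x_{j-1})^\top K_jA^{21}(x_{j-1}).
$$
Also put
$$
S_j=(p-1)\,\mathbb E\,A^{12}(x_{j-1})\,C_j\,A^{12}(x_{j-1})^\top .
$$

Expand $F_j$ multilinearly using $x_j=x_{j-1}+X_j$. The resulting terms are orthogonal. Those with exactly one increment contribute $S_j$ to $D_j$. The others have total second moment at most $c(\operatorname{tr}C_j)^2$. Using also the symmetry between seats 1 and 2, we get for $j\geq1$
$$
0\preceq D_j-S_j\preceq cs^2I,\qquad D_j\preceq bI,\qquad \operatorname{tr}(\tilde D_jC_j)=\operatorname{tr}(S_jK_j).
\tag{10}
$$
Here $b=c_1s$, for a fixed constant $c_1=c_1(n,p)\ge1$.

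For $1\le i<j$, let $\Theta_{ji}$ be as in Lemma A.2 for these $D_j$ and $b$. Put $\Theta_{j0}=I/t$ and
$$
R_i=\sum_{j>i}\mathbb E[X_jG_j^\top]\,V_j^{-1}\Theta_{ji}\qquad(0\le i\le t).
$$
A feasible pair is *balanced* if, for all $j$,
$$
B_j=\tilde D_j+s^{-1}I,\qquad V_j=D_j+\frac{D_0+sI}t,
\tag{11}
$$
$$
\Lambda_j=(p-1)\sum_{i=j}^{t-1}\mathbb E\big[A^{12}(x)(R_i-R_{i+1})A^{21}(x_i)\big].
\tag{12}
$$

**Proposition B.3.** *The set of balanced pairs is compact. For every continuous $\psi:\mathbb R^n\times\Delta\to\Delta$, some balanced pair satisfies $x=\psi(z,\mathbb Ex)$ almost surely.*

*Proof.* On feasible pairs, the right sides of (11) and (12) are continuous functions of $\vartheta$ and of the second moments of the plan. They are bounded in norm by a number depending only on $n,p,t$. This follows from (7), (10), $\|\Theta_{ji}\|_{\rm op}\le1$ and
$$\|\mathbb E[X_jG_j^\top]V_j^{-1}\|_{\rm op}\le\|B_j^{-1/2}\|_{\rm op}\|V_j^{-1/2}\|_{\rm op}\le s^{-1}.$$
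The right sides of (11) also obey the lower bounds required of a parameter.

Let $\mathcal P$ be the compact convex set of parameters obeying this norm bound. The feasible pairs form a closed subset of $\mathcal P\times\mathcal L$. On it, the right sides define a continuous map $\Phi$ into $\mathcal P$. This proves the first claim. Extend $\Phi$ continuously to $\mathcal P\times\mathcal L$ by Tietze's theorem, followed by projection onto $\mathcal P$.

Let $\mathcal L(\vartheta,m)$ be the set of plans for which $x=\psi(z,m)$ almost surely. It is convex, and it is nonempty by Lemma B.2. It has a closed graph because $\mathbb E\min(1,|x-\psi(z,m)|)$ is jointly continuous in $\vartheta$, $m$ and the plan. Hence the correspondence
$$
(\vartheta,m,\nu)\ \mapsto\ \{\Phi(\vartheta,\nu)\}\times\{\mathbb E_\nu x_0\}\times\mathcal L(\vartheta,m)
$$
on $\mathcal P\times\Delta\times\mathcal L$ has a fixed point. There $x=\psi(z,m)\in\Delta$, so the pair is feasible and therefore balanced. Finally $m=\mathbb Ex_0=\mathbb Ex$. ∎

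### B.3 Carrying Out a Balanced Plan

**Proposition B.4.** *Every balanced pair can be realised on $\Omega$ by variables of level $t$, in such a way that $\|z-\rho(x)\|\le c\,t^{-1/4}$.*

*Proof.* **Construction.** Divide the seeds into two infinite families. One is used for sampling, and the other only in linear combinations. Sample $x_0$ from its law.

Suppose the stages before $j$ have been realised at level $j-1$ with the correct joint law. Then $F_i,\tilde F_i\in\mathcal K_{j-1}^n$ for $i<j$. By orthogonality, the vectors $WF_i$ and $W\tilde F_i$ are independent Gaussians of level $j$, with covariances $D_i$ and $\tilde D_i$. We build $g_j$ from them in two parts.

*Forward signal.* Apply Lemma A.2 to $\xi_i=WF_i$, $i\ge1$, to obtain $\eta_j$. This uses only $i<j$. At the first stage, also split $WF_0+\zeta$, with a seed $\zeta\sim N(0,sI)$, into independent pieces $\beta_1,\dots,\beta_t\sim N(0,(D_0+sI)/t)$. Explicitly,
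$$\beta_j=\frac{WF_0+\zeta}t+\zeta_j-\frac1t\sum_i\zeta_i,$$
with independent seeds $\zeta_i\sim N(0,(D_0+sI)/t)$. Set $G_j=\eta_j+\beta_j$ and $g_j''=V_j^{-1/2}G_j$. By (11), $g_j''$ is standard Gaussian.

*Backward signal.* Put $\tilde\xi_i=C_i(W\tilde F_i+\tilde\zeta_i)$, with seeds $\tilde\zeta_i\sim N(0,s^{-1}I)$. By (11) and (7), its covariance is $C_iB_iC_i\preceq bI$. Apply Lemma A.2 to these vectors to obtain $\tilde\eta_j$. Let $Z=C_jB_j^{1/2}$, with pseudoinverse $Z^+$. Set $g_j'=Z^+\tilde\eta_j+(I-Z^+Z)\zeta'$, with a new standard seed $\zeta'$. Then $g_j'$ is standard Gaussian and $C_jB_j^{1/2}g_j'=\tilde\eta_j$.

The vectors $g_1,\dots,g_j$ are independent standard Gaussians, independent of the sampling seeds. So $g_j$ is independent of the past of the plan. Use a new sampling seed to draw $Y_j$ from its conditional law given the past and $g_j$. This completes stage $j$.

In the rest of the proof, $O(\sqrt s)$ denotes a vector of $L^2$ norm at most $c\sqrt s$.

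**The Gaussian term.** Lemma A.2 and the choice of the $\beta_j$ give
$$
Wa(x)=\sum_{j=0}^tWF_j=\sum_{j=1}^tG_j+O(\sqrt s).
\tag{13}
$$

**The reaction term.** The variable $x$ is a function of the $g_j$ and the sampling seeds. Any $WF$ is jointly Gaussian with the $g_j$, and together they are independent of the sampling seeds. Conditioning $WF$ on the $g_j$ shows that
$$W^*x=W^*\sum_j\mathbb E[xg_j^\top]g_j.$$
By (P1), $\mathbb E[xg_j^\top]=\mathbb E[X_jg_j^\top]$. By (7), the $j$-th summand is therefore $\tilde\eta_j+\mathbb E[X_jG_j^\top]V_j^{-1}G_j$. Since $W^*W=I$ and $W^*$ annihilates the seeds, Lemma A.2 yields
$$
W^*x=\sum_{j=1}^tC_j\tilde F_j+\sum_{i=0}^{t-1}R_iF_i+O(\sqrt s).
\tag{14}
$$

We apply $\mathcal R_x$ to each sum. First,
$$\tilde F_j^{[2]}=\sum_{l\ne2}A^{l2}(x_{j-1})^\top U_j^{(l)}.$$
A term with $l\ge3$ contributes nothing, because seat $l$ enters through $\mathbb E\,xU_j^\top=0$. In the term $l=1$, the martingale property lets us replace $A^{12}(x)$ by $A^{12}(x_{j-1})$. Thus
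$$
\mathcal R_x(C_j\tilde F_j)=S_jU_j .
$$
Second, $\sum_iR_iF_i=\sum_{i=0}^{t-1}(R_i-R_{i+1})a(x_i)$, and $a(x_i)^{[2]}=A^{21}(x_i)x_i^{(1)}$. By (12),
$$
\mathcal R_x\Big(\sum_iR_iF_i\Big)=\sum_j\Lambda_jX_j .
$$
Combining these identities with (1), (2), (6), (13) and (14), we obtain
$$
z-\rho(x)=\sum_{j=1}^t(V_j-S_j)U_j+O(\sqrt s).
$$

**The trace identity.** By (10) and (11), $0\preceq V_j-S_j\preceq cs^2I$. By (8), (11) and (10),
$$
\operatorname{tr}(V_jK_j)=\operatorname{tr}(B_jC_j)=\operatorname{tr}(S_jK_j)+s^{-1}\operatorname{tr}C_j .
$$
Therefore
$$
\|(V_j-S_j)U_j\|^2=\operatorname{tr}\big((V_j-S_j)^2K_j\big)\le cs^2\operatorname{tr}\big((V_j-S_j)K_j\big)=cs\operatorname{tr}C_j .
$$
The $U_j$ are orthogonal, and $\sum_j\operatorname{tr}C_j\le\mathbb E|x|^2\le1$. Hence $\|z-\rho(x)\|\le c\sqrt s=c\,t^{-1/4}$. ∎

### B.4 Completing the Proof

Fix $\mu$ and $t$. Take any sequence $d\to\infty$ and any responses $\phi_d$. We construct rules along a subsequence with $\limsup\mathbb E\operatorname{err}_o\le c\,t^{-1/4}$. Since the sequence is arbitrary, this proves that a suitable $d_0$ exists for any $\kappa>c$.

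Apply Proposition B.3 to
$$\psi_d(z,m)=\phi_d\big(d\,\bar a(m)+\sqrt d\,z\big).$$
Let $(x^d,z^d)$ be the resulting variables (6), and put $m_d=\mathbb Ex^d$. The set of balanced pairs is compact and does not depend on $d$. Along a subsequence the pairs therefore converge to a balanced pair. Realise this limit by Proposition B.4, with variables $(x,z)$. Then $(x^d,z^d)\Rightarrow(x,z)$ with bounded second moments.

Fix $\eta\in(0,1)$. Choose a simple variable $x'=f(h)$ of level $t$, with $f$ taking values in $\Delta$ and $\|x'-x\|\le\eta$. Let $m_d'=\mathbb Ef(h^o)$ on $\mathcal T_d$, so that $m_d'\to\mathbb Ex'$.

We now correct the mean exactly. A maximal coupling of $m_d'$ and $m_d$ gives a column-stochastic matrix $M_d$ with
$$
M_dm_d'=m_d,\qquad \sum_im_{d,i}'\big(1-(M_d)_{ii}\big)=\tfrac12|m_d-m_d'|_1 .
$$
Pass to a further subsequence with $M_d\to M$, and put $\hat x=Mx'$. Taking limits in the last identity gives $\mathbb E|\hat x-x'|_1\le|\mathbb Ex-\mathbb Ex'|_1$. Hence $\|\hat x-x\|\le c\sqrt\eta$.

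Use the rule $x_k=M_df(h^k)$. It has $t$ rounds and satisfies $\mathbb Ex_o=m_d$. By Lemma A.1, $(x_o,\tilde r_o)\Rightarrow(\hat x,\rho(\hat x))$ with bounded second moments.

Let $\mathsf d$ be the 1-Wasserstein distance for the metric $|x-x'|+|z-z'|$. Weak convergence with bounded second moments implies convergence in $\mathsf d$. Choose $\eta\le t^{-1/2}$. Then (2) and Proposition B.4 give
$$
\|\hat x-x\|+\|\rho(\hat x)-z\|\le c\,t^{-1/4},\qquad
\limsup_d\ \mathsf d\big((x_o,\tilde r_o),(x^d,z^d)\big)\le c\,t^{-1/4}.
\tag{15}
$$
The residual $\operatorname{err}_o$ is exactly the distance from $(x_o,\tilde r_o)$ to the graph of $\psi_d(\cdot,m_d)$. The pair $(x^d,z^d)$ lies on that graph. So (15) bounds $\limsup\mathbb E\operatorname{err}_o$, as required. ∎

## C Proofs from Section 3.1

*Proof of Theorem 3.3.* Take any sequence $d\to\infty$. Run the construction of Section B.4 with every $\phi_d$ equal to the logit response at $T=1$. This response maximises payoff plus entropy, so its regret against any reward vector is at most $\ln n$. With $v_d=\sqrt d\,\bar a(m_d)$, this gives
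$$
\mathbb E\max_i(v_d+z^d)_i-\langle m_d,v_d\rangle-\mathbb E\langle x^d,z^d\rangle\le\frac{\ln n}{\sqrt d}.
$$
Since $\mathbb Ex_o=m_d$ exactly, the rule satisfies
$$
\frac{\mathbb E\operatorname{reg}_o}{\sqrt d}=\mathbb E\max_i(v_d+\tilde r_o)_i-\langle m_d,v_d\rangle-\mathbb E\langle x_o,\tilde r_o\rangle .
$$

We compare the two expressions term by term. The middle terms are equal. The map $y\mapsto\max_i(v_d+y)_i$ is 1-Lipschitz, so by (15) the first terms differ by at most $c\,t^{-1/4}+o(1)$. By uniform integrability, the difference of the last terms converges to $\mathbb E\langle x,z\rangle-\mathbb E\langle\hat x,\rho(\hat x)\rangle$. This is at most $c\,t^{-1/4}$ in absolute value, by (15) and the bound $\|\rho(\hat x)\|\le c$.

Hence $\limsup\mathbb E\operatorname{reg}_o/\sqrt d\le c\,t^{-1/4}$ along a subsequence. The sequence was arbitrary, so the reduction to $\mathcal T_d$ in Section A.1 proves the theorem for any $\kappa>c$. ∎
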